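\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Rk}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{\bf A Sharp Threshold for Optimal Model Averaging in Multilayer Networks with Unknown Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu and Zhang (2025) predict links in a target layer by averaging fits from several layers. They prove asymptotic optimality under a condition that makes the observed node pairs representative of the missing ones. We remove that condition. The pairs are observed with unknown, unequal probabilities, and the target layer is given no structure. Suppose that the matrix of observation probabilities has max norm at most $\tau$, that there are at most $n$ candidates, and that their squared estimation errors are $O(n)$, where $n$ is the number of nodes. We show that the oracle risk $\xi_n$ can be matched up to a factor $1+o(1)$, uniformly over such problems, if and only if $\xi_n/(n\tau^2)\to\infty$. Our procedure estimates the observation probabilities only where the candidates disagree. It also covers probabilities that are any unknown continuous function of latent node positions. Below the threshold we find the exact minimax risk ratio. For the original estimator, we remove a factor equal to the number of candidates, and a logarithm, from the condition on $\xi_n$.
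\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A multilayer network records several relations among the same $n$ nodes. When one layer is only partly observed, the others may help to predict it. The Transfer-MA method of Qiu and Zhang (2025) fits $M$ working models to each of $R$ layers. It then averages the $J=RM$ predictions, with weights chosen by cross-validation on the observed pairs of the target layer.

Let $\xi_n$ be the smallest total squared error among convex combinations of the limits of the candidates. The optimality theorem of that paper (its Theorem 3) says that the risk of Transfer-MA divided by $\xi_n$ tends to one. Besides the moment and convergence conditions (C1)--(C3), it has two restrictions.
\begin{itemize}
\item Condition (C4) asks that $J\,|\log(\xi_n/n^2)|\,n^2\psi=o(\xi_n)$. Here $n^2\psi$ bounds the squared estimation error of a candidate, and $\psi=1/n$ is the rate quoted for latent space models.
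\item Condition (C5) asks that every combination of the limits have asymptotically the same average error on observed and on missing pairs.
\end{itemize}
The second restriction is the more serious. Whether a tie gets recorded usually depends on who its endpoints are, and misspecified models are more accurate for some nodes than for others. Remark~\ref{rem:ex} gives an example with two groups of nodes in which Transfer-MA has almost three times the oracle risk. We therefore ask when any choice of weights can be optimal if the observation probabilities are unknown.

\subsection{Literature Review and Challenges}

Li and Le (2021) prove oracle inequalities for mixing network estimators on a uniformly chosen hold-out set. Zhang et al.\ (2025) prove that edge cross-validation gives optimal weights for latent space models when the pairs are split at random. They require $\xi_n$ to grow faster than $n$ times the number of candidates, and to be at least of order $n$ times an upper bound on the expected degree. Neither paper treats unknown, unequal observation probabilities. For aggregation in regression, see Tsybakov (2003).

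The standard correction for unequal sampling is inverse probability weighting (Horvitz and Thompson, 1952). Sugiyama et al.\ (2007) apply it to cross-validation and Schnabel et al.\ (2016) to recommendation. Zhang, Xie and Zhang (2026) prove optimality for averages of importance-weighted linear regressions of fixed dimension.

In a network the probabilities have to be learned from one binary matrix, the mask. The closest work is that of Ma and Chen (2019); see also Mao et al.\ (2021). Ma and Chen assume a nuclear norm bound on the logits, which is weaker than a max norm bound. On our scale, they estimate the probabilities with squared Frobenius error $O(n^{3/2})$ and the loss with error $O(n^{7/4})$. Wang et al.\ (2021) avoid a model for the mask, but impose structure on the matrix to be completed. That is unavailable when every working model is wrong.

The difficulty is that the minimax squared Frobenius error over a max norm ball is itself of order $n^{3/2}$ (Cai and Zhou, 2013). An argument through the global error of the estimated probabilities thus stops at $\xi_n\gg n^{3/2}$, whereas (C4) allows $\xi_n$ to be nearly as small as $n$. We close this gap by requiring accuracy only in weighted norms determined by the differences between candidates.

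Three ingredients come from earlier work. Minimizing the largest rescaled regret over a family of weightings is an idea of Agarwal and Zhang (2022). The use of Grothendieck's inequality to control max norm balls follows Srebro and Shraibman (2005). The constant $\kappa$ below is that of Kantorovich (1948), familiar from the theory of inefficient least squares (Bloomfield and Watson, 1975).

\subsection{Our Contributions and Overview}

(1) Our main result, Theorem~\ref{thm:main}, proves optimality of a reweighted criterion without (C5). If the observation probabilities have max norm at most $\tau$, it requires only $n\tau^2+J+n^2\psi=o(\xi_n)$. It covers the risk on all pairs and the risk on the missing pairs. (2) Theorem~\ref{thm:low} shows that the term $n\tau^2$ is necessary for every procedure. (3) When $\psi\ge1/n$, Conditions (C1)--(C4) of Qiu and Zhang already suffice for our procedure under any continuous latent position model for the mask (Corollary~\ref{cor:latent}). (4) For Transfer-MA itself, Theorem~\ref{thm:tma} weakens (C4) to $n^2\psi=o(\xi_n)$ and gives the worst-case cost of a failure of (C5).

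Section~\ref{sec:meth} defines the procedure, Section~\ref{sec:th} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{Methods}\label{sec:meth}

Let $\G$ be the set of pairs $e=(i,j)$, with $i<j$ for undirected networks and $i\ne j$ for directed ones, and let $N=|\G|$. We regard matrices as vectors in $\mathbb R^{\G}$, with Euclidean norm $\|\cdot\|$ and entrywise product $\circ$. For $\mathcal A\subset\G$, write $\|x\|_{\mathcal A}^2=\sum_{e\in\mathcal A}x_e^2$.

The target layer is $A=\mu+\epsilon$, where $\mu=\E A$. It is observed on $\G_1=\{e:\Omega_e=1\}$, and $p_e=\PP(\Omega_e=1)$. The set $\G_1$ is divided into a fixed number $K\ge2$ of folds $\G_1^{(k)}$.

For $\ell=1,\dots,J$, let $\hat f_\ell\in\mathbb R^\G$ be the prediction of the $\ell$th candidate. Let $\hat f^{(-k)}_\ell$ be the same prediction computed without the target entries in fold $k$. The two coincide for candidates from auxiliary layers. For $w$ in the simplex $\W\subset\mathbb R^J$, put $\hat f(w)=\sum_\ell w_\ell\hat f_\ell$, and define $\hat f^{(-k)}(w)$ in the same way. The risk is
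\[
\Rk(w)=\|\hat f(w)-\mu\|_\T^2 .
\]
We fix a known $\pi\in(0,1/2)$ and treat two choices of $\T$ together:
\[
\begin{array}{llll}
\text{all pairs:}&\T=\G,&t(x)=1,&I=[\pi,1];\\
\text{missing pairs:}&\T=\G\setminus\G_1,&t(x)=1-x,&I=[\pi,1-\pi].
\end{array}
\]
The first is the risk in the theorem of Qiu and Zhang. In both cases $t(p_e)=\PP(e\in\T)$. The function $\rho(x)=t(x)/x$ is decreasing and $\pi^{-2}$-Lipschitz on $I$, with values in $[\pi,1/\pi]$.

For positive weights $\gamma_e$, define
\begin{equation}\label{eq:cv}
CV_\gamma(w)=\sum_{k=1}^K\sum_{e\in\G_1^{(k)}}\gamma_e\{A_e-\hat f^{(-k)}_e(w)\}^2 .
\end{equation}
The Transfer-MA weight vector $\hat w_0$ minimizes \eqref{eq:cv} over $\W$ with $\gamma\equiv1$. The ideal choice would be $\gamma_e=\rho(p_e)$. To approximate it we use the max norm
\[
\|q\|_{\max}=\inf\Big\{\max_i\|x_i\|\max_j\|y_j\|:\ q_{ij}=\langle x_i,y_j\rangle\text{ for all }(i,j)\in\G\Big\},
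\]
where the vectors may have any dimension. For $\tau\ge1$, let $\Q_\tau=\{q\in I^\G:\|q\|_{\max}\le\tau\}$. This set is nonempty, convex and compact.

Let $\W_n=\{w\in\W:2nJw\in\mathbb Z^J\}$. Every point of $\W$ is within $\ell_1$ distance $1/n$ of $\W_n$. Let $\D_k$ be the set of nonzero differences $\hat f^{(-k)}(w)-\hat f^{(-k)}(w')$ with $w,w'\in\W_n$. For $d\in\D_k$, define
\[
L_d(q)=\sum_{e\in\G}d_e^2(\Omega_e-q_e)^2,\qquad \mathrm{Reg}_d(q)=L_d(q)-\min_{q'\in\Q_\tau}L_d(q').
\]
Given $\lambda>0$, we estimate $p$ by
\begin{equation}\label{eq:phat}
\hat p^{(k)}\in\arg\min_{q\in\Q_\tau}\ \max_{d\in\D_k}\ \frac{\mathrm{Reg}_d(q)}{\|d\|^2+\lambda\|d\|}.
\end{equation}
If $\D_k$ is empty, any element of $\Q_\tau$ will do. Ties are broken by a fixed measurable rule.

\medskip\noindent\textbf{Algorithm 1 (Reweighted-MA).} Input: the observed data, $\tau\ge1$ and $\lambda>0$.
\begin{enumerate}
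\item Compute $\hat f_\ell$ and $\hat f_\ell^{(-k)}$ for all $\ell$ and $k$.
\item For each $k$, compute $\hat p^{(k)}$ from \eqref{eq:phat}, and set $\gamma_e=\rho(\hat p^{(k)}_e)$ for $e\in\G_1^{(k)}$.
\item Let $\hat w$ minimize $CV_\gamma$ over $\W$, and return $\hat f(\hat w)$.
\end{enumerate}

As in Transfer-MA, the auxiliary layers supply only their predictions. The max norm constraint is semidefinite and $|\D_k|\le(2nJ+1)^{2J}$. For fixed $J$, Step 2 therefore consists of polynomially many semidefinite programs of polynomial size.

\section{Theoretical Results}\label{sec:th}

Let $\F$ be the $\sigma$-field generated by the mask, the folds, the auxiliary data and any randomization used in fitting. We use the following conditions.
\begin{enumerate}
\item[(A1)] Given $\F$, the errors $\epsilon_e$ are independent, with mean zero and variance at most $\sigma^2$.
\item[(A2)] There are nonrandom $f_1,\dots,f_J\in\mathbb R^\G$ with $\max_{\ell,e}|f_{\ell,e}-\mu_e|\le B$. On an event $\mathcal E$ of probability at least $1-\phi_n$, we have $\|\hat f_\ell-f_\ell\|\le\Delta_n$ and $\|\hat f^{(-k)}_\ell-f_\ell\|\le\Delta_n$ for all $\ell$ and $k$.
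\item[(A3)] The $\Omega_e$ are independent, and $p\in I^\G$.
\end{enumerate}
Throughout, $C$ denotes a constant that depends only on $\sigma$, $B$, $\pi$ and $K$, and $\delta\in(0,1)$ is arbitrary. We write
\[
v(w)=\sum_\ell w_\ell f_\ell-\mu,\qquad \xi_n=\min_{w\in\W}\sum_{e\in\G}t(p_e)v_e(w)^2,\qquad \kappa(\Gamma)=\frac{(1+\Gamma)^2}{4\Gamma}.
\]

\begin{rem}
Condition (A1) corresponds to (C1) of Qiu and Zhang. For fixed $K$, their (C2) and (C3) give (A2) with $\Delta_n^2=O(n^2\psi)$ and $\phi_n\to0$, and they also give $J=o(n^2\psi)$. We read their boundedness condition (C3)(ii) on the scale of the mean. This changes nothing for Gaussian edges, and the bound is automatic for binary edges. For $\T=\G$, our $\xi_n$ is theirs, except that we count an undirected pair once.
\end{rem}

\subsection{Theoretical Properties without Reweighting}

\begin{thm}\label{thm:tma}
Assume (A1) and (A2), and let $s_0=\Delta_n+\sqrt{J/\delta}$. Each of the following conclusions holds with probability at least $1-\delta-\phi_n$.

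(i) Let $\T=\G$ and let $\G_1$ be nonrandom, with $|\G_1|\ge\pi N$. Suppose that $s_0^2\le\xi_n$ and that, for some $\beta\le1/2$,
\begin{equation}\label{eq:c5}
\left|\frac{\|v(w)\|_{\G_1}^2}{|\G_1|}-\frac{\|v(w)\|^2}{N}\right|\le\beta\,\frac{\|v(w)\|^2}{N}\qquad\text{for all }w\in\W.
\end{equation}
Then $|\Rk(\hat w_0)/\xi_n-1|\le C(\beta+s_0/\sqrt{\xi_n})$.

(ii) Suppose instead that (A3) holds with all $p_e\in[p_-,p_+]\subset I$, and let $\Gamma=\rho(p_-)/\rho(p_+)$. Then $\sqrt{\Rk(\hat w_0)}\le\sqrt{\kappa(\Gamma)\xi_n}+Cs_0$.
\end{thm}

\begin{rem}\label{rem:ex}
Condition (C5) gives \eqref{eq:c5} with $\beta\to0$. Taking $\delta=J/(n^2\psi)$ in part (i) recovers the rate $n\psi^{1/2}/\sqrt{\xi_n}+o(1)$ in Theorem 3 of Qiu and Zhang, with (C4) replaced by $n^2\psi=o(\xi_n)$.

Part (ii) is attained in a simple model with $\T=\G$ and binary edges. Take a group of nodes that contains a fraction $p_-/(p_-+p_+)+o(1)$ of all pairs. Let $(p_e,\mu_e)=(p_+,1/4)$ within the group and $(p_-,3/4)$ elsewhere, and let the candidates be the constants $1/4$ and $3/4$. Asymptotically half of the observed pairs lie within the group. Transfer-MA thus predicts $1/2+o_P(1)$, and $\Rk(\hat w_0)/N\to1/16$ in probability. Since $\xi_n/N\to p_-p_+/\{4(p_-+p_+)^2\}$, the risk ratio tends to $\kappa(p_+/p_-)$. This equals $25/9$ for $p_-=0.1$ and $p_+=0.9$.
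\end{rem}

\subsection{Theoretical Properties under Structured Missingness}

We now replace (C5) by a condition on the mask alone.
\begin{enumerate}
\item[(A4)] There is $q^\circ\in\Q_\tau$ such that $|p_e-q^\circ_e|\le\alpha$ for all but at most $m$ pairs $e$.
\end{enumerate}
The quantities $\tau,\lambda,\alpha,m$ and $J$ may depend on $n$. Algorithm 1 does not use $\alpha$ or $m$.

\begin{thm}\label{thm:main}
Assume (A1)--(A4) and $\xi_n>0$. Put
\[
s=\tau\sqrt n+\sqrt{J/\delta}+\Delta_n+\sqrt m,\qquad 
\eta=\Big(\alpha^2+\frac s\lambda\Big)\Big(1+\frac{\lambda}{\sqrt{\xi_n}}\Big).
\]
If $\eta\le1$, then with probability at least $1-\delta-\phi_n$,
\[
\left|\frac{\Rk(\hat w)}{\xi_n}-1\right|\le C\sqrt\eta
\qquad\text{and}\qquad
\left|\frac{\min_{w\in\W}\Rk(w)}{\xi_n}-1\right|\le C\sqrt\eta .
\]
In particular, suppose that $\alpha=0$, $\lambda=n$ and $\phi_n\to0$. Then $\Rk(\hat w)/\xi_n\to1$ in probability whenever
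\begin{equation}\label{eq:thr}
n\tau^2+J+\Delta_n^2+m=o(\xi_n).
\end{equation}
\end{thm}

\begin{rem}
Condition \eqref{eq:thr} has no logarithm, and $J$ enters additively. The choice $\lambda=n$ needs no knowledge of $\xi_n$. A matrix of rank $r$ with entries in $[0,1]$ has max norm at most $\sqrt r$ (Linial et al., 2007), so low-rank and block models for the mask are covered with $\tau^2=r$. Taking $m=O(n)$ allows a bounded number of nodes with arbitrary probabilities in $I$. If (A4) fails altogether, the proof still gives $\Rk(\hat w)\le C(\xi_n+s_0^2)$ with probability at least $1-\delta-\phi_n$. Thus the guarantee of Theorem~\ref{thm:tma}(ii) is retained up to a constant factor.
\end{rem}

The parameter $\alpha$ lets us treat nonparametric models for the mask.

\begin{cor}\label{cor:latent}
Assume (A1)--(A3) with $\phi_n\to0$. Let $g$ be a fixed, unknown, continuous function with values in $I$, and suppose that either

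(a) $p_{ij}=g(u_i,u_j)$ for unknown points $u_i$ of a fixed compact metric space; or

(b) $p_{ij}=g(\langle x_i,y_j\rangle)$ for unknown vectors of uniformly bounded length and any dimension.

\noindent If $\tau\to\infty$, $n\tau^2+J+\Delta_n^2=o(\lambda^2)$ and $\lambda^2=O(\xi_n)$, then $\Rk(\hat w)/\xi_n\to1$ in probability. Under Conditions (C1)--(C4) of Qiu and Zhang with $\psi\ge1/n$, these requirements are met by
\[
\lambda^2=n^2\psi\log(1/\psi),\qquad \tau=\{\log(1/\psi)\}^{1/4}.
\]
\end{cor}

\begin{rem}
For any sequence $x_n$ with $n+J+\Delta_n^2=o(x_n)$, we may take $\lambda^2=x_n$ and let $\tau$ diverge slowly. This gives optimality whenever $\xi_n\ge x_n$. The threshold depends neither on the smoothness of $g$ nor on the latent dimension, although the speed of convergence does.
\end{rem}

\subsection{Limits of All Weight Choices}

A \emph{rule} is any $\W$-valued, possibly randomized, function of the observed data and the candidates.

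\begin{thm}\label{thm:low}
Fix $p_-<p_+$ in $I$ and let $\Gamma=\rho(p_-)/\rho(p_+)$. There is $c_0=c_0(p_-,p_+)>0$ with the following property. Let $1\le\tau^2\le n-1$ and $x_n\to\infty$. Consider problems that satisfy (A1)--(A3) with binary edges, $J=2$ and $\Delta_n=\phi_n=0$, and in which $p\in\Q_\tau\cap[p_-,p_+]^\G$ and $\xi_n\ge x_n$.

(i) If $x_n\le c_0n\tau^2$, then for every sequence of rules $\tilde w$ there is a sequence of such problems with
\[
\liminf_{n\to\infty}\PP\{\Rk(\tilde w)/\xi_n\ge\kappa(\Gamma)-\varepsilon\}\ge1/2\qquad\text{for every }\varepsilon>0.
\]

(ii) If $x_n=O(n\tau^2)$ and $x_n\le c_0n^2$, then there is $c_1>0$ such that for every sequence of rules $\tilde w$ there is a sequence of such problems with
\[
\liminf_{n\to\infty}\PP\{\Rk(\tilde w)/\xi_n\ge1+c_1\}\ge1/2 .
\]
\end{thm}

\begin{cor}\label{cor:iff}
Fix $\sigma,B\ge1/2$, a constant $C_0$ and a sequence $\phi_n\to0$. Let $1\le\tau^2\le n-1$, and let $x_n\to\infty$ with $x_n\le c_0n^2$, where $c_0$ corresponds to $[p_-,p_+]=I$. Consider all problems that satisfy (A1)--(A3) with $J\le n$, $\Delta_n^2\le C_0n$, $p\in\Q_\tau$ and $\xi_n\ge x_n$. There are rules with $\Rk(\tilde w)/\xi_n\to1$ in probability, uniformly over these problems, if and only if
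\[
x_n/(n\tau^2)\to\infty .
\]
\end{cor}

\begin{rem}
The results describe a phase transition. If $x_n\le c_0n\tau^2$ and $J+\Delta_n^2=o(x_n)$, Theorems~\ref{thm:tma}(ii) and~\ref{thm:low}(i) show that the minimax ratio is exactly $\kappa(\Gamma)$. Structure in the mask is then of no use in the worst case. Above the threshold the minimax ratio is one, while Transfer-MA can stay at $\kappa(\Gamma)$. For $\tau=1$, the problems constructed for Theorem~\ref{thm:low} have the form (a) of Corollary~\ref{cor:latent} on a space of three points. Hence the order $n$ in that corollary cannot be lowered either.
\end{rem}

\section{Discussion and Conclusions}\label{sec:disc}

Optimal averaging across layers does not require the observed pairs to be representative. It is enough that the oracle risk exceed the complexity $n\tau^2$ of the mask, in addition to the number of candidates and their estimation error. No procedure can dispense with the term $n\tau^2$.

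Some questions remain. We have determined the threshold, but we do not claim that the rate $\sqrt\eta$ above it is the best possible. The cost of \eqref{eq:phat} grows exponentially in $J$, and we have not studied the procedure numerically. Corollary~\ref{cor:latent} needs a lower bound on the order of $\xi_n$, which (C4) supplies. Finally, the observation probabilities must be bounded away from zero. They may be related to the means $\mu_e$ in any way, but the mask may not depend on the errors $\epsilon_e$.

\appendix
\section{Proofs}

For weights $c\in[\pi,1/\pi]^{\G_1}$, write $\langle x,y\rangle_c=\sum_{e\in\G_1}c_ex_ey_e$, with norm $\|\cdot\|_c$. All these norms are equivalent to $\|\cdot\|_{\G_1}$ up to a factor $C$. Put $\|x\|_*^2=\sum_{e\in\G}t(p_e)x_e^2$, and let $w^*$ attain $\xi_n=\|v(w^*)\|_*^2$.

Define $\check f(w)\in\mathbb R^{\G_1}$ by $\check f_e(w)=\hat f_e^{(-k)}(w)$ for $e\in\G_1^{(k)}$. By convexity, on $\mathcal E$ and for all $w\in\W$,
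\begin{equation}\label{eq:approx}
\|\check f(w)-\mu-v(w)\|_{\G_1}\le\sqrt K\Delta_n,\qquad
\big|\sqrt{\Rk(w)}-\|v(w)\|_\T\big|\le\Delta_n .
\end{equation}
Each proof intersects at most four events of probability $1-\delta$ with $\mathcal E$. Replacing $\delta$ by $\delta/4$ changes only the constants.

\subsection{The cross-validation step}

Let $\F_k$ be generated by $\F$ and the observed target entries outside fold $k$.

\begin{lem}\label{lem:cv}
Assume (A1) and (A2). Let $\gamma\in[\pi,1/\pi]^{\G_1}$ have $\F_k$-measurable entries on fold $k$, for every $k$, and let $\tilde w$ minimize $CV_\gamma$. On the intersection of $\mathcal E$ with an event of probability at least $1-\delta$, the following hold for all $c\in[\pi,1/\pi]^{\G_1}$, with $\Gamma_c=\max_e(\gamma_e/c_e)/\min_e(\gamma_e/c_e)$:
\begin{align}
\|v(\tilde w)\|_c&\le\sqrt{\kappa(\Gamma_c)}\,\|v(w^*)\|_c+Cs_0,\label{eq:a}\\
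\|v(\tilde w)\|_c&\le\|v(w^*)\|_c+Cs_0+C\big\|(\gamma-c)\circ\{\check f(\tilde w)-\check f(w^*)\}\big\|_{\G_1}.\label{eq:b}
\end{align}
\end{lem}

\begin{proof}
On fold $k$, let $\Pi_k$ be the orthogonal projection onto the span of the $J$ vectors $\gamma\circ\hat f^{(-k)}_\ell$. It is $\F_k$-measurable, so (A1) gives $\E\|\Pi_k\epsilon\|^2\le J\sigma^2$. By Markov's inequality, $\zeta^2=\sum_k\|\Pi_k\epsilon\|^2$ is at most $KJ\sigma^2/\delta$ with probability at least $1-\delta$. We work on this event.

Put $x=\check f(\tilde w)-\mu$ and $y=\check f(w^*)-\mu$. The first-order condition at $\tilde w$ is $\langle\epsilon-x,y-x\rangle_\gamma\le0$. On each fold, $\gamma\circ(x-y)$ lies in the range of $\Pi_k$. Therefore
\begin{equation}\label{eq:foc}
\langle x,x-y\rangle_\gamma\le\langle\epsilon,x-y\rangle_\gamma\le C\zeta\|x-y\|_\gamma .
\end{equation}

The left side of \eqref{eq:foc} equals $\|x-y/2\|_\gamma^2-\|y/2\|_\gamma^2$, and $\|x-y\|_\gamma\le\|x-y/2\|_\gamma+\|y/2\|_\gamma$. Hence $\|x-y/2\|_\gamma\le\|y/2\|_\gamma+C\zeta$. Projecting $x$ onto the $\|\cdot\|_\gamma$-ball with center $y/2$ and radius $\|y/2\|_\gamma$ gives a point $x'$ with
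\[
\|x-x'\|_\gamma\le C\zeta,\qquad \|x'\|_\gamma^2\le\langle x',y\rangle_\gamma .
\]
The ratios $g_e=\gamma_e/c_e$ lie in an interval $[g_0,\Gamma_cg_0]$, so $g_e^2+\Gamma_cg_0^2\le(1+\Gamma_c)g_0g_e$. Multiply by $c_e(x'_e)^2$ and sum. With the arithmetic--geometric mean and Cauchy--Schwarz inequalities, we get
\[
2\sqrt{\Gamma_c}\,g_0\|g\circ x'\|_c\|x'\|_c\le(1+\Gamma_c)g_0\|x'\|_\gamma^2\le(1+\Gamma_c)g_0\|g\circ x'\|_c\|y\|_c .
\]
Thus $\|x\|_c\le\sqrt{\kappa(\Gamma_c)}\|y\|_c+C\zeta$. Since $\Gamma_c\le\pi^{-4}$, \eqref{eq:a} follows from \eqref{eq:approx}.

For \eqref{eq:b}, by \eqref{eq:approx} we need only consider $\|x\|_c>\|y\|_c$. Then $\|x-y\|_c\le2\|x\|_c$, and \eqref{eq:foc} gives
\begin{align*}
\|x\|_c(\|x\|_c-\|y\|_c)&\le\langle x,x-y\rangle_\gamma+\sum_{e\in\G_1}(c_e-\gamma_e)x_e(x_e-y_e)\\
&\le C\|x\|_c\big\{\zeta+\|(\gamma-c)\circ(x-y)\|_{\G_1}\big\}.
\end{align*}
Divide by $\|x\|_c$ and apply \eqref{eq:approx}.
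\end{proof}

\subsection{Fluctuations of the mask}

Let $V$ be the span of the vectors $v_\ell=f_\ell-\mu$. Its dimension is at most $J$.

\begin{lem}\label{lem:mask}
Assume (A2) and (A3). Let either $\mathcal H=\Q_\tau$ and $H=2\tau\sqrt n$, or let $\mathcal H$ consist of one nonrandom vector in $[0,1]^\G$ and $H=1$. With probability at least $1-\delta$,
\[
\Big|\sum_{e\in\G}(\Omega_e-p_e)h_ev_e(w)u_e\Big|\le C\big(H+\sqrt{J/\delta}\big)\|u\|
\quad\text{for all }h\in\mathcal H,\ w\in\W,\ u\in V.
\]
\end{lem}

\begin{proof}
For $y\in\mathbb R^\G$, let $Z(y)=\sup_{h\in\mathcal H}|\sum_e(\Omega_e-p_e)h_ey_e|$. We first show that $\E Z(y)\le H\|y\|$. For a single vector $h$, this follows from a variance bound.

For $\Q_\tau$ we use Grothendieck's inequality, whose constant is less than $2$ (Krivine, 1979). It states that, for any real array $X$,
\[
\sup_{\|q\|_{\max}\le1}\Big|\sum_{(i,j)\in\G}X_{ij}q_{ij}\Big|\le2\max_{a,b\in\{-1,1\}^n}\sum_{(i,j)\in\G}X_{ij}a_ib_j .
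\]
Take $X_e=(\Omega_e-p_e)y_e$. By Hoeffding's lemma, each of the $4^n$ sums on the right is sub-Gaussian with variance proxy $\|y\|^2/4$. Their expected maximum is at most $\|y\|\sqrt{n\log2}$, which proves the claim.

Now fix $\ell$ and a unit vector $u\in V$. We have $\|v_\ell\circ u\|\le B$, and changing $\Omega_e$ changes $Z(v_\ell\circ u)$ by at most $B|u_e|$. The bounded differences inequality (McDiarmid, 1989) gives
\[
\PP\{Z(v_\ell\circ u)>B(H+z)\}\le e^{-2z^2}.
\]
Take $z^2=2J/\delta$ and a union bound over $\ell$ and over a $1/2$-net of the unit sphere of $V$ with at most $5^J$ points. The total probability is at most $J5^Je^{-4J/\delta}\le\delta$. The map $u\mapsto Z(v_\ell\circ u)$ is a seminorm, so its supremum over the sphere is at most twice its maximum over the net. Convexity in $w$ completes the proof.
\end{proof}

From now on, under (A3), let $c_e=\rho(p_e)$. Note that
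\[
\Omega_ec_e-t(p_e)=(\Omega_e-p_e)c_e,
\]
and that $1\{e\in\T\}-t(p_e)$ equals $0$ when $\T=\G$ and $-(\Omega_e-p_e)$ otherwise. Apply Lemma~\ref{lem:mask} with $u=v(w)$, once for $h=\pi c$ and once for $h\equiv1$. Then use $\|u\|\le\|u\|_*/\sqrt\pi$ and $|a-b|\le|a^2-b^2|/b$ for $a\ge0$, $b>0$. With probability at least $1-2\delta$, we obtain, for all $w\in\W$,
\begin{equation}\label{eq:ht}
\big|\|v(w)\|_c-\|v(w)\|_*\big|+\big|\|v(w)\|_\T-\|v(w)\|_*\big|\le C\sqrt{J/\delta}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tma}}

For (i), use \eqref{eq:a} with both weight vectors equal to one. It gives $\|v(\hat w_0)\|_{\G_1}\le\|v(w^*)\|_{\G_1}+Cs_0$. By \eqref{eq:c5} and $|\G_1|\ge\pi N$,
\[
\sqrt{\xi_n}\le\|v(\hat w_0)\|\le\Big(\frac{1+\beta}{1-\beta}\Big)^{1/2}\sqrt{\xi_n}+Cs_0 .
\]
Apply \eqref{eq:approx} and square.

For (ii), use \eqref{eq:a} with $\gamma\equiv1$ and $c=\rho(p)$. Here $\Gamma_c\le\Gamma$, and $\kappa$ is increasing on $[1,\infty)$. The conclusion follows from \eqref{eq:ht} and \eqref{eq:approx}.\qed

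\subsection{Proof of Theorem~\ref{thm:main}}

The next lemma is the main step. It shows that $\hat p^{(k)}$ has small relative error along every direction in $\D_k$ that is long enough to matter.

\begin{lem}\label{lem:loc}
Assume (A2)--(A4). On the intersection of $\mathcal E$ with the event of Lemma~\ref{lem:mask} for $\mathcal H=\Q_\tau$,
\[
\|d\circ(\hat p^{(k)}-p)\|^2\le C(\alpha^2+s/\lambda)(\|d\|^2+\lambda\|d\|)\qquad\text{for all }k\text{ and }d\in\D_k .
\]
\end{lem}

\begin{proof}
Write $d=\hat f^{(-k)}(w)-\hat f^{(-k)}(w')$ and $d^\circ=v(w)-v(w')$. Then $d^\circ\in V$, $\|d-d^\circ\|\le2\Delta_n$ and $|d^\circ_e|\le2B$. Let
\[
U(d)=\sup_{q\in\Q_\tau}\Big|\sum_e(\Omega_e-p_e)q_ed_e^2\Big|.
\]
Although $d$ depends on the mask, we claim that
\begin{equation}\label{eq:U}
U(d)\le Cs\|d\|.
\end{equation}
If $\|d\|\le2\Delta_n$, then $U(d)\le\|d\|^2\le2\Delta_n\|d\|$. Otherwise $\|d^\circ\|\le2\|d\|$, and
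\[
|U(d)-U(d^\circ)|\le\|d-d^\circ\|\,\|d+d^\circ\|\le6\Delta_n\|d\|.
\]
Since $(d_e^\circ)^2=v_e(w)d_e^\circ-v_e(w')d_e^\circ$, Lemma~\ref{lem:mask} with $u=d^\circ$ gives $U(d^\circ)\le Cs\|d^\circ\|$. This proves \eqref{eq:U}.

Let $\mathcal X$ be the exceptional set in (A4). Then $\|d\|_{\mathcal X}\le\min(\|d\|,\,2B\sqrt m+2\Delta_n)$, so
\begin{equation}\label{eq:bias}
\|d\circ(q^\circ-p)\|^2\le\alpha^2\|d\|^2+\|d\|_{\mathcal X}^2\le\alpha^2\|d\|^2+Cs\|d\|.
\end{equation}

Expanding the squares shows that, for $q,q'\in\Q_\tau$,
\begin{equation}\label{eq:exp}
\Big|L_d(q)-L_d(q')-\|d\circ(q-p)\|^2+\|d\circ(q'-p)\|^2\Big|\le4U(d).
\end{equation}
Put $\Phi(d)=(\alpha^2+s/\lambda)(\|d\|^2+\lambda\|d\|)$, which is at least $\alpha^2\|d\|^2+s\|d\|$. By \eqref{eq:U}--\eqref{eq:exp},
\[
\mathrm{Reg}_d(q^\circ)\le\|d\circ(q^\circ-p)\|^2+4U(d)\le C\Phi(d)\qquad\text{for every }d\in\D_k.
\]
By the definition \eqref{eq:phat}, the bound $C\Phi(d)$ then also holds for $\mathrm{Reg}_d(\hat p^{(k)})$, for every $d\in\D_k$. Finally, $L_d(\hat p^{(k)})-L_d(q^\circ)\le\mathrm{Reg}_d(\hat p^{(k)})$, so \eqref{eq:exp} yields
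\[
\|d\circ(\hat p^{(k)}-p)\|^2\le\mathrm{Reg}_d(\hat p^{(k)})+\|d\circ(q^\circ-p)\|^2+4U(d)\le C\Phi(d).\qedhere
\]
\end{proof}

The estimate $\hat p^{(k)}$ depends only on $\Omega$ and the $\hat f_\ell^{(-k)}$, so it is $\F_k$-measurable and Lemma~\ref{lem:cv} applies to $\hat w$. We work on the events of Lemmas~\ref{lem:cv} and~\ref{lem:loc} and of \eqref{eq:ht}. Note that $s/\sqrt{\xi_n}\le\eta\le1$ and $s\ge\max(s_0,1)$.

\emph{Step 1: a crude bound.} By \eqref{eq:a}, \eqref{eq:ht} and $\Gamma_c\le\pi^{-4}$,
\[
\|v(\hat w)\|\le C(\sqrt{\xi_n}+s_0).
\]
This does not use (A4) or $\eta\le1$. Under our assumptions it gives $\|v(\hat w)\|+\|v(w^*)\|\le C\sqrt{\xi_n}$.

\emph{Step 2: the error in the inverse probability weights.} Put $d_k=\hat f^{(-k)}(\hat w)-\hat f^{(-k)}(w^*)$. Round $\hat w$ and $w^*$ to $\W_n$, and let $\bar d_k\in\D_k\cup\{0\}$ be the resulting difference. Since $N\le n^2$,
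\[
\|d_k-\bar d_k\|\le\frac2n\max_\ell\|\hat f_\ell^{(-k)}-\mu\|\le2(B+\Delta_n)\le Cs .
\]
Step 1 then gives $\|\bar d_k\|\le C\sqrt{\xi_n}$. By Lemma~\ref{lem:loc},
\[
\|d_k\circ(\hat p^{(k)}-p)\|\le C\big\{(\alpha^2+s/\lambda)(\xi_n+\lambda\sqrt{\xi_n})\big\}^{1/2}+Cs\le C\sqrt{\eta\xi_n}.
\]
Because $\rho$ is Lipschitz,
\[
\big\|(\gamma-c)\circ\{\check f(\hat w)-\check f(w^*)\}\big\|_{\G_1}^2\le\pi^{-4}\sum_{k=1}^K\|d_k\circ(\hat p^{(k)}-p)\|^2\le C\eta\xi_n .
\]

\emph{Step 3: conclusion.} Insert this bound into \eqref{eq:b}, and use \eqref{eq:ht} and \eqref{eq:approx}. We get
\[
\sqrt{\Rk(\hat w)}\le(1+C\sqrt\eta)\sqrt{\xi_n}.
\]
Also, \eqref{eq:ht} and \eqref{eq:approx} give $\sqrt{\Rk(w)}\ge\sqrt{\xi_n}-Cs\ge(1-C\eta)\sqrt{\xi_n}$ for every $w\in\W$. The two inequalities of the theorem follow.

If $\alpha=0$ and $\lambda=n$, then $\eta=s/n+s/\sqrt{\xi_n}\le(1+B)s/\sqrt{\xi_n}$, because $\xi_n\le B^2n^2$. Under \eqref{eq:thr} this tends to zero when $\delta\to0$ slowly enough.\qed

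\subsection{Proof of Corollary~\ref{cor:latent}}

We show that for each $\alpha>0$ there is a $\tau$, not depending on $n$, for which (A4) holds with $m=0$.

In case (a), $g$ is uniformly continuous. Partition the latent space into $L$ cells so that $g$ varies by at most $\alpha$ on each product of two cells. Replacing every $u_i$ by a fixed representative of its cell gives $q^\circ\in I^\G$ within $\alpha$ of $p$. Write $q^\circ_{ij}=\langle x_i,y_j\rangle$, where $x_i\in\mathbb R^L$ indicates the cell of $u_i$ and $y_j\in[0,1]^L$. Then $\|q^\circ\|_{\max}\le\sqrt L$.

In case (b), the inner products lie in a fixed compact interval. On it, approximate $g$ within $\alpha$ by a Bernstein polynomial, which also takes values in $I$. Tensor products show that $\|q\circ q'\|_{\max}\le\|q\|_{\max}\|q'\|_{\max}$. Hence a fixed polynomial in $\langle x_i,y_j\rangle$ has bounded max norm.

As $\tau\to\infty$, we may therefore let $\alpha\to0$. With $\delta\to0$ slowly, we have $s/\lambda\to0$ and $\lambda/\sqrt{\xi_n}=O(1)$. Thus $\eta\to0$ and Theorem~\ref{thm:main} applies.

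For the last claim, $\Delta_n^2+J=O(n^2\psi)$ and $n\le n^2\psi$ give $n\tau^2+J+\Delta_n^2=o(\lambda^2)$. It remains to compare $\lambda^2$ with $\xi_n$. The two choices of $\T$ give values of $\xi_n$ within a constant factor of each other, so we may take $\xi_n$ as in (C4). If $\xi_n\ge n^2\sqrt\psi$, then $\lambda^2/\xi_n\le\sqrt\psi\log(1/\psi)\to0$. Otherwise $|\log(\xi_n/n^2)|\ge\frac12\log(1/\psi)$, and (C4) gives $\lambda^2/\xi_n\to0$.\qed

\subsection{Proofs of Theorem~\ref{thm:low} and Corollary~\ref{cor:iff}}

Let $r=\lfloor\tau^2\rfloor$. At least $rn/2\ge n\tau^2/4$ pairs $(i,j)\in\G$ have $i\le r$. Let $S$ consist of $D$ such pairs, and let $S'$ be a disjoint set of $D'$ pairs. The sizes are chosen below, with $D\to\infty$ and $D'=O(D)$.

\emph{The problems.} For $h\in\{-1,1\}$ and $z\in\{-1,1\}^S$, let the edges be independent Bernoulli variables, independent of the mask, with
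\[
(p_e,\mu_e)=
\begin{cases}
(p_-,\ 1/2+h/4),&e\in S,\ z_e=1,\\
(p_+,\ 1/2-h/4),&e\in S,\ z_e=-1,\\
(p_-,\ 3/4),&e\in S',\\
(p_-,\ 1/2),&\text{otherwise.}
\end{cases}
\]
The two candidates are the nonrandom vectors $1/2\pm1_S/4$. The auxiliary layers have a law that does not depend on $(h,z)$. Conditions (A1)--(A3) hold with $\sigma=B=1/2$ and $\Delta_n=\phi_n=0$.

The indicator of $\{e\in S:z_e=-1\}$ can be written as $\langle x_i,y_j\rangle$, where $x_i$ is the $i$th basis vector of $\mathbb R^r$ for $i\le r$, $x_i=0$ for $i>r$, and $y_j\in\{0,1\}^r$. Hence $\|p\|_{\max}\le p_-+(p_+-p_-)\sqrt r\le\tau$.

\emph{The data carry no information on $h$.} Draw $h$ uniformly. Independently, draw the $z_e$ independently with $\PP(z_e=1)=p_+/(p_-+p_+)$. For $e\in S$,
\[
\PP(\Omega_e=1,z_e=1\mid h)=\PP(\Omega_e=1,z_e=-1\mid h)=\frac{p_-p_+}{p_-+p_+}.
\]
So, given $h$ and $\Omega_e=1$, the edge $A_e$ is Bernoulli$(1/2)$. The observations on different pairs are independent given $h$. Hence the observed data are independent of $h$. For any rule, $\tilde y=\tilde w_1-\tilde w_2$ therefore satisfies $\PP(h\tilde y\le0)\ge1/2$.

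\emph{The risks.} Put
\[
\bar t=\frac{p_+t(p_-)+p_-t(p_+)}{p_-+p_+},\qquad\theta=\frac{\Gamma-1}{\Gamma+1}.
\]
For $e\in S$ we have $\E\,t(p_e)=\bar t$ and $\E\,z_et(p_e)=\theta\bar t$. Moreover $\kappa(\Gamma)=1/(1-\theta^2)$. With $y=w_1-w_2\in[-1,1]$,
\[
16\,\Rk(w)=\sum_{e\in S\cap\T}(y-hz_e)^2+|S'\cap\T|.
\]
The quantity $16\xi_n$ is the minimum over $y$ of the same expression with $1\{e\in\T\}$ replaced by $t(p_e)$. By Chebyshev's inequality, both expressions equal
\[
\bar tD(1+y^2-2\theta hy)+t(p_-)D'+o_P(D),
\]
uniformly in $y$. It follows that
\[
16\xi_n=\bar t(1-\theta^2)D+t(p_-)D'+o_P(D).
\]
On the event $h\tilde y\le0$, we have $16\Rk(\tilde w)\ge\bar tD+t(p_-)D'-o_P(D)$. Thus, with probability at least $1/2-o(1)$,
\begin{equation}\label{eq:low}
\frac{\Rk(\tilde w)}{\xi_n}\ge1+\frac{\theta^2\bar tD}{\bar t(1-\theta^2)D+t(p_-)D'}-o(1).
\end{equation}

\emph{Choice of the sizes.} For (i), take $D=\lceil32x_n/\{\bar t(1-\theta^2)\}\rceil$ and $D'=0$. If $c_0$ is small enough, then $D\le n\tau^2/4$ for large $n$. We have $\xi_n\ge x_n$ with probability tending to one, and the right side of \eqref{eq:low} is $\kappa(\Gamma)-o(1)$.

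For (ii), take $D=\lfloor\min(x_n,n\tau^2/4)\rfloor$ and $D'=\lceil16x_n/t(p_-)\rceil$. If $c_0$ is small enough, then $D+D'\le n^2/4\le N$ for large $n$. Now $\xi_n\ge x_n$ always. Since $D'=O(D)$, the right side of \eqref{eq:low} stays above a constant greater than one.

In both cases, \eqref{eq:low} and $\xi_n\ge x_n$ hold together with probability at least $1/2-o(1)$ on average over $(h,z)$. The same is then true for some fixed $(h,z)$. As $\xi_n$ is a function of $(h,z)$, that problem has $\xi_n\ge x_n$. This proves Theorem~\ref{thm:low}.

In Corollary~\ref{cor:iff}, sufficiency follows from Theorem~\ref{thm:main} with $\alpha=m=0$ and $\lambda=n$, whose bound is uniform over the stated problems. If $x_n/(n\tau^2)$ does not tend to infinity, it is bounded along a subsequence. The construction for Theorem~\ref{thm:low}(ii) along that subsequence proves necessity.\qed

\section*{References}
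\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A. and Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. arXiv:2202.05436.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. \emph{Biometrika} 62.

Cai, T. T. and Zhou, W.-X. (2013). A max-norm constrained minimization approach to 1-bit matrix completion. \emph{Journal of Machine Learning Research} 14.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association} 47.

Kantorovich, L. V. (1948). Functional analysis and applied mathematics. \emph{Uspekhi Matematicheskikh Nauk} 3.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics} 31.

Li, T. and Le, C. M. (2021). Network estimation by mixing: Adaptivity and more. arXiv:2106.02803.

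Linial, N., Mendelson, S., Schechtman, G. and Shraibman, A. (2007). Complexity measures of sign matrices. \emph{Combinatorica} 27.

Ma, W. and Chen, G. H. (2019). Missing not at random in matrix completion: The effectiveness of estimating missingness probabilities under a low nuclear norm assumption. \emph{NeurIPS}. arXiv:1910.12774.

Mao, X., Wong, R. K. W. and Chen, S. X. (2021). Matrix completion under low-rank missing mechanism. \emph{Statistica Sinica}. arXiv:1812.07813.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press.

Qiu, Y. and Zhang, X. (2025). A transfer learning framework for multilayer networks via model averaging. arXiv:2506.12455.

Schnabel, T., Swaminathan, A., Singh, A., Chandak, N. and Joachims, T. (2016). Recommendations as treatments: Debiasing learning and evaluation. \emph{ICML}.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. \emph{COLT}.

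Sugiyama, M., Krauledat, M. and M\"uller, K.-R. (2007). Covariate shift adaptation by importance weighted cross validation. \emph{Journal of Machine Learning Research} 8.

Tsybakov, A. B. (2003). Optimal rates of aggregation. \emph{COLT}.

Wang, J., Wong, R. K. W., Mao, X. and Chan, K. C. G. (2021). Matrix completion with model-free weighting. arXiv:2106.05850.

Zhang, Y., Liao, J., Fan, X., Fang, K. and Yang, Y. (2025). Network model averaging prediction for latent space models by $K$-fold edge cross-validation. arXiv:2505.22289.

Zhang, Y., Xie, T. and Zhang, X. (2026). Handling covariate shift by model averaging. arXiv:2608.14025.

\endgroup
\end{document}
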